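# Higher-Order TOP Features of a 468-State Hidden Markov Model Approximate All Word Frequencies

Claude

*Autonomous unpublished manuscript*

Tsuda, Kawanabe, Rätsch, Sonnenburg, and Müller (2002) built the TOP kernel from derivatives of the posterior log-odds and analyzed it for models that contain the true distribution. We show that for hidden Markov models, a strong guarantee survives when the model is wrong. Take a fully connected model with 468 states, any finite alphabet, and any parameter value with positive probabilities. Affine combinations of the higher derivatives of its log-likelihood per symbol approximate the frequency of every word, uniformly over all sufficiently long sequences. Consequently, as the order of the derivatives increases, the best linear classifier approaches the Bayes error exponent for every pair of quasi-Bernoulli sources. These include positive Markov and hidden Markov sources of any size. For any two distinct stationary ergodic sources, first-order TOP features already give vanishing error at almost every parameter value. We give no bound on the required order.

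## 1 Introduction

In sequence classification, a string of symbols has to be assigned to one of two sources. A common approach fits a hidden Markov model (HMM), differentiates it with respect to its parameters, and gives the derivatives to a linear classifier. The Fisher kernel (Jaakkola & Haussler, 1999) and the TOP kernel (Tsuda et al., 2002) are the standard examples.

The analysis of Tsuda et al. (2002) assumes a correct model, and the consistency results of Tsuda, Akaho, Kawanabe, and Müller (2004) rest on realizability. The applications are quite different. A small, fully connected HMM is not an accurate description of a class of proteins, and the discriminative stage is meant to repair its defects. The basic question is therefore how much can be repaired. Does the number of states limit the dependencies that the features can express?

Smith and Gales (2002) and Layton and Gales (2006) used likelihood derivatives, including higher ones, to capture dependencies that the HMM itself ignores. Tsuda et al. (2002) also suggested higher-order and global expansions. To our knowledge, the expressive power of these expansions has not been determined. The usual way to obtain all word frequencies is to enlarge the model, as the spectrum kernel does by counting longer words (Leslie, Eskin, & Noble, 2002). The corresponding state space grows exponentially with the word length. Amin, Weinstein, and Marks (2023) note that finitely many features are never universal on sequences, and they construct universal kernels of other kinds. For periodic sequences, our question is related to trace equivalence of words (Horowitz, 1972; Lawton, Louder, & McReynolds, 2017).

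In this article, we prove that a constant number of states suffices. The constant does not depend on the alphabet, the word length, the accuracy, or the sources. The approximation is uniform over all sequences, which matters because small error probabilities are governed by atypical sequences.

Uniformity is also the main difficulty. The features do not form an algebra, so the Stone-Weierstrass theorem does not apply. In sequences such as the Fibonacci word, moreover, every short pattern that occurs recurs with bounded gaps, so no short pattern can delimit long blocks. We obtain rare delimiters from resonances of a tridiagonal matrix, which the likelihood determines through analytic continuation.

## 2 Performance Measures

Let the alphabet be $\{1,\dots,m\}$, $m\ge2$. The input is a word $x=x_1\cdots x_T$ from one of two stationary sources $\mu_{+1},\mu_{-1}$, which have fixed positive prior probabilities. We write $\mu[u]$ for the measure of the cylinder of a word $u$. Following Tsuda et al. (2002), let $R_T(\boldsymbol f)$ be the smallest error of a classifier $\operatorname{sign}(\boldsymbol w^\top\boldsymbol f(x)+b)$, and let $L_T^*$ be the Bayes error.

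For a function $F$ on words, define the seminorm

$$\|F\|_*=\limsup_{T\to\infty}\frac1T\max_{|x|=T}|F(x)|.$$

Let $N_u(x)$ count the occurrences of $u$ in $x$, and let $\mathcal E$ be the closed linear span of these counts. We call a family of features **complete** if every element of $\mathcal E$ can be approximated arbitrarily well in $\|\cdot\|_*$ by finite linear combinations of the features and the length $T$.

A function is *quasi-additive* if $|F(uu')-F(u)-F(u')|\le C$ for all words $u,u'$. Averaging over the $\ell$ ways of cutting a word into blocks of length $\ell$ gives

$$\Big\|F-\frac1\ell\sum_{|u|=\ell}F(u)N_u\Big\|_*\le \frac C\ell. \tag{2.1}$$

Thus quasi-additive functions belong to $\mathcal E$. A source is *quasi-Bernoulli* if every word has positive probability and $\log\mu[x]$ is quasi-additive. Stationary Markov chains of any order and stationary HMMs of any size have this property when all their probabilities are positive.

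The two measures are connected as follows. Let $v^*$ be the true posterior log-odds. If $|F-v^*|\le d$ on words of length $T$, then $\operatorname{sign}F$ differs from the Bayes rule only where $|v^*|\le d$. Hence

$$\text{error of }\operatorname{sign}F\ \le\ e^{d}L_T^*. \tag{2.2}$$

## 3 TOP Kernels of Hidden Markov Models

**3.1 Definition.** A $k$-state HMM has the likelihood

$$q(x\mid\theta)=\sum_{s_1,\dots,s_T}p_{s_1}b_{s_1x_1}\prod_{t=2}^Ta_{s_{t-1}s_t}b_{s_tx_t}.$$

Let $\Theta_k$ be the open convex set, in affine coordinates, of parameters with all probabilities positive. Positive terminal weights can be included without changing the arguments. With one HMM per class, the posterior log-odds of the model is

$$v(x)=\log q(x\mid\theta_{+1})-\log q(x\mid\theta_{-1})+\text{const}.$$

The *TOP vector of order $r$*, denoted $\boldsymbol f^{(r)}$, consists of $v$ and its partial derivatives up to order $r$. The original TOP kernel is the case $r=1$. The parameters may come from any training procedure, and they are held fixed as $T$ grows.

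**3.2 A Theoretical Analysis.** In the following three theorems, $k\ge468$ and the finite alphabet is arbitrary.

**Theorem 1.** *(a) For every $\theta\in\Theta_k$, the partial derivatives of all positive orders of $\log q(x\mid\cdot)$ at $\theta$ form a complete family.*

*(b) If the closure in $\Theta_k$ of a set $\Theta'$ has positive Lebesgue measure, the first derivatives at the points of $\Theta'$ form a complete family.*

**Theorem 2.** *(a) Let both sources be quasi-Bernoulli. For all $\theta_{\pm1}\in\Theta_k$ and $\varepsilon>0$, there is an $r$ such that*

$$R_T(\boldsymbol f^{(r)})\le e^{\varepsilon T}L_T^*\quad\text{for all large }T.$$

*Almost surely, the same statement holds for the concatenation of $r$ first-order TOP vectors whose parameters $\theta_{+1}$ are drawn independently from a fixed density.*

*(b) Let the sources be distinct and ergodic. Then $R_T(\boldsymbol f^{(1)})\to0$ for Lebesgue-almost every $\theta_{+1}$ and every $\theta_{-1}$. For every $\theta_{\pm1}\in\Theta_k$, some finite order $r$ gives $R_T(\boldsymbol f^{(r)})\to0$.*

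Both follow from a dual statement. For a finite, signed, shift-invariant measure $\nu$ on two-sided sequences, put

$$\nu\langle F\rangle=\lim_{T\to\infty}\frac1T\int F(x_1\cdots x_T)\,d\nu .$$

The limit exists for $F\in\mathcal E$, and it is continuous in $\|\cdot\|_*$. Since $\log q(\cdot\mid\theta)$ is quasi-additive, we may define $L_\nu(\theta)=\nu\langle\log q(\cdot\mid\theta)\rangle$.

**Theorem 3.** *If $\nu$ has total mass zero and $L_\nu$ vanishes on $\Theta_k$, then $\nu=0$.*

No ergodicity, mixing, or support condition is imposed on $\nu$. The proof occupies sections 4 to 6.

*Proof of theorems 1 and 2.* By the appendix, the functions $T^{-1}\log q(x\mid\cdot)$ are holomorphic and uniformly bounded on a complex neighborhood of each $\theta$. Cauchy's estimates show that difference quotients converge to derivatives in $\|\cdot\|_*$. Thus all derivatives lie in $\mathcal E$, and differentiation commutes with $\nu\langle\cdot\rangle$. Also, $L_\nu$ is real analytic.

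Suppose that a family in theorem 1 is not complete. The Hahn-Banach theorem gives a nonzero continuous functional $\mathcal L$ on $\mathcal E$ that annihilates the family and $T$. Set $\nu[u]=\mathcal L(N_u)$. Up to bounded terms, $N_u=\sum_cN_{uc}=\sum_cN_{cu}$. Moreover, $\|\sum_{|u|=\ell}\pm N_u\|_*\le1$, so $\sum_{|u|=\ell}|\nu[u]|\le\|\mathcal L\|$. Hence $\nu$ extends to a finite signed invariant measure of total mass zero, and $\mathcal L=\nu\langle\cdot\rangle$.

In either case of theorem 1, analyticity forces $L_\nu$ to be constant. The constant is zero, because uniform emissions give $\log q=-T\log m$. Theorem 3 now contradicts $\mathcal L\ne0$.

Theorem 2(a) follows from theorem 1 and equations 2.1 and 2.2. For its second statement, note that independent draws are almost surely dense in the support of their distribution.

For theorem 2(b), take $\nu=\mu_{+1}-\mu_{-1}$. As above, $L_\nu$ is not constant. Its gradient is therefore nonzero almost everywhere, and at each point some derivative of positive order is nonzero. Let $F\in\mathcal E$ be the corresponding feature. By the ergodic theorem for word counts, $F/T$ converges almost surely to different constants under the two sources. A threshold between them has vanishing error. ∎

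**3.3 Special Cases Where Completeness Fails.** For a Markov model of order $\ell$, all derivatives are combinations of counts of words of length $\ell+1$, up to bounded terms. These cannot approximate all longer counts. Exponential families of this kind are the best case in the analysis of Tsuda et al. (2002), but higher derivatives cannot extend their memory.

Two hidden states also fail. A two-state chain is reversible, so a source and its time reversal have the same function $L_\mu$. The periodic source with period $112122$ differs from its reversal. The least number of states for which theorem 1 holds thus lies between 3 and 468.

## 4 Markers from Resonances

**4.1 Definition.** Let $\mathbb K$ be the field of germs at $+\infty$ of real semialgebraic functions of a variable $\lambda$. It is real closed, so symmetric matrices over $\mathbb K$ have orthonormal eigenbases. Every nonzero element is asymptotic to a constant times a rational power of $\lambda$. In this section, limits and $O(\cdot)$ refer to $\lambda\to\infty$.

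A *scale* is a triple $(\sigma,E,\eta)$ with $\sigma=\pm1$, $E,\eta\in\mathbb K$, and $\eta>0$. For a sequence $x$, let $H$ be the symmetric matrix whose only nonzero entries are

$$H(t,t+1)=H(t+1,t)=J_t:=\lambda^{\sigma x_t}.$$

Let $H_\Lambda$ be its restriction to $\Lambda$, which is a finite interval or $\mathbb Z$. A *quasimode* on $\Lambda$ is a finitely supported vector $\varphi\in\mathbb K^\Lambda$ with

$$\|\varphi\|=O(1),\qquad\|(H_\Lambda-E)\varphi\|=O(\eta).$$

The limits of quasimodes form a real vector space $V_\Lambda$.

**Lemma 1.** *(a) The space $V_\Lambda$ has an orthonormal basis $(\psi_j)$, unique up to signs, such that the smallest intervals $h_j$ containing the supports are disjoint. We number them from left to right and call $\psi_j$ a **marker** with **hull** $h_j$.*

*(b) A marker with two neighbors is the limit of a quasimode supported strictly between their hulls.*

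*(c) For finite $\Lambda$, consider the list of markers of $\Lambda$ and the list of markers of $\mathbb Z$ whose hulls meet $\Lambda$. Every member of either list, except possibly its first two and last two, belongs to the other.*

*Proof.* Call a site $p$ *active* if some quasimode $\chi$ has $\lim\chi(p)\neq0$. Let $\varphi$ be a quasimode whose limit vanishes at such a site. Then $\tilde\varphi=\varphi-\varphi(p)\chi/\chi(p)$ is a quasimode with the same limit, and $\tilde\varphi(p)=0$. Summation by parts gives

$$-J_{p-1}\tilde\varphi(p-1)\chi(p)=\sum_{t<p}\big[\chi\,(H_\Lambda-E)\tilde\varphi-\tilde\varphi\,(H_\Lambda-E)\chi\big](t)=O(\eta).$$

Thus $J_{p-1}\tilde\varphi(p-1)=O(\eta)$, and both $\tilde\varphi1_{<p}$ and $\tilde\varphi1_{>p}$ are quasimodes. We call this *cutting $\varphi$ at $p$ with $\chi$*.

Call consecutive active sites $p<p'$ *linked* if evaluation at $p$ and evaluation at $p'$ are proportional on $V_\Lambda$. If they are not linked, every element of $V_\Lambda$ is the sum of one vanishing at $p$ and one vanishing at $p'$. Cutting then shows that $V_\Lambda$ is closed under multiplication by $1_{\le p}$. Hence $V_\Lambda$ is a direct sum over the maximal chains of linked sites. Each summand has dimension one, and each chain is finite because all vectors have finite support. This proves (a).

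For (b), take quasimodes with limits $\psi_j$ and $\psi_{j+1}$. Cut both at the last site of $h_{j-1}$ and keep the right parts. Then cut the first with the second at the first site of $h_{j+1}$ and keep the left part.

For (c), part (b) shows that a member of either list that is neither first nor last lies in both $V_\Lambda$ and $V_{\mathbb Z}$. It is therefore a combination of members of the other list. Let $\psi$ be a member not among the first two or last two. The same holds for both its neighbors, so the members of the other list that occur in $\psi$ are neither first nor last. They too lie in both spaces. Their supports are contained in that of $\psi$, so they equal $\pm\psi$. ∎

**4.2 Existence of Rare Markers.** Call $x$ *recurrent* if each of its words occurs infinitely often in both directions. By Poincaré recurrence, almost every sequence is recurrent under any finite invariant measure. The *markers of $x$* are those of $\mathbb Z$. If a recurrent sequence has one marker, it has infinitely many on both sides, because quasimodes can be translated to other occurrences of the surrounding word.

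**Lemma 2.** *Let $x$ be recurrent and not periodic, and let $I$ be a finite interval. There is a scale at which $x$ has markers, but every quasimode on $\mathbb Z$ supported in $I$ has limit zero.*

The proof borrows two devices from spectral theory: Gram determinants of solutions (cf. Jitomirskaya & Last, 1999), and the substitution of an operator into a transfer-matrix trace (Damanik, Killip, & Simon, 2010).

*Proof.* Let $[a,b]$ be $I$ enlarged by one site on each side. Choose $p>b-a$ with $x_{t+p}=x_t$ on $[a,b]$, and put $B=[a,b+p]$. The sums $\Sigma(t)=x_t+\dots+x_{t+p-1}$ are not constant, since $x$ is not periodic. Choose $t_0$ and $\sigma$ with $\sigma(\Sigma(t_0)-\Sigma(a))\ge1$.

For $E\in\mathbb K$, the solutions of $Hg=Eg$ on $\mathbb Z$ form a two-dimensional space. The Wronskian

$$W=J_t\big(g_1(t)g_2(t+1)-g_1(t+1)g_2(t)\big)$$

of two solutions does not depend on $t$. For an interval $B'$ with at least two sites, let $\omega(B')=|W|$ for a basis that is orthonormal on $B'$. Translates carrying the same letters have the same $\omega$. For finitely supported $f$, the solution of $(H-E)\varphi=f$ that vanishes far to the left is

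$$\varphi(t)=\frac1W\sum_{s<t}\big(g_1(s)g_2(t)-g_2(s)g_1(t)\big)f(s), \tag{4.1}$$

for any basis $g_1,g_2$. Taking the basis orthonormal on $[a,b]$, we obtain

$$\|\varphi\|\le\frac{2\|(H-E)\varphi\|}{\omega([a,b])}\quad\text{for }\varphi\text{ supported in }I. \tag{4.2}$$

Let $M$ send a solution $g$ to the solution that agrees with $g(\cdot+p)$ on $[a,b]$. It preserves the Wronskian, so $\det M=1$. Put $\Delta(E)=\operatorname{tr}M$. In the basis just used, the Gram matrix on $B$ is at least $1+M^\top M$. The determinant of the latter is $2+\operatorname{tr}M^\top M\ge\Delta(E)^2/2$. Therefore

$$|\Delta(E)|\,\omega(B)\le\sqrt2\,\omega([a,b]). \tag{4.3}$$

The three-term recursion for $g$ shows that $\Delta$ is a polynomial of degree $p$ with leading coefficient $(J_{a+1}\cdots J_{a+p})^{-1}=\lambda^{-\sigma\Sigma(a)}$.

Put $B_0=[t_0-p,t_0+p]$. Choose translates $B_-,B_+$ of $B$ that carry the same letters as $B$ and lie to the left and right of $B_0$. Let $\Lambda$ be a finite interval with all three in its interior. Column $t_0$ of $\Delta(H_\Lambda)$ is supported in $B_0$, and its entry at $t_0+p$ is $\lambda^{\sigma(\Sigma(t_0)-\Sigma(a))}\to\infty$. Some unit eigenvector $g$ of $H_\Lambda$ has inner product with this column at least $|\Lambda|^{-1/2}$ times the column's norm. Fix $E$ to be its eigenvalue. The inner product equals $\Delta(E)g(t_0)$. We conclude that

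$$|\Delta(E)|\to\infty,\qquad\|g1_{B_0}\|\ge|\Lambda|^{-1/2}. \tag{4.4}$$

Extend $g$ to a solution on $\mathbb Z$. In a basis orthonormal on $B_-$, write $g=c_1g_1+c_2g_2$, so that $c_1^2+c_2^2\le1$. The vector $f_-=W(c_2g_1-c_1g_2)1_{B_-}$ has norm at most $\omega(B)$. Equation 4.1 maps it to a vector that vanishes to the left of $B_-$ and equals $g$ to the right. Define $f_+$ on $B_+$ in the same way.

Applying equation 4.1 to $f_--f_+$ gives a finitely supported $\varphi$ that equals $g$ on $B_0$ and satisfies $\|(H-E)\varphi\|\le2\omega(B)$. With $\eta=\omega(B)$, the unit vector $\varphi/\|\varphi\|$ is a quasimode, so markers exist. By equations 4.2 to 4.4, every quasimode supported in $I$ tends to zero. ∎

## 5 Reading Between Markers

From now on, $\nu$ satisfies the hypotheses of theorem 3. We call $F$ *null* if $\nu\langle F\rangle$ exists and is zero. Null functions form a linear space that is closed under $\|\cdot\|_*$-limits. The appendix describes how nullity extends by analytic continuation.

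**5.1 Nonnegative Weights.** We first remove the normalization and strict positivity of the parameters.

**Lemma 3.** *Let $A$ and $D_1,\dots,D_m$ be nonnegative square matrices of size at most $k$, with every $D_c$ diagonal. If*

$$Z(x)=\mathbf 1^\top AD_{x_1}\cdots AD_{x_T}\mathbf 1$$

*satisfies $Z(x)\ge C^{-T}$, then $\log Z$ is null.*

*Proof.* First suppose that the size is $k$ and all weights are positive. Put $s_j=\sum_cD_c(j,j)$, and let $\kappa$ and $g$ be the Perron eigenvalue and right eigenvector of $A\operatorname{diag}(s)$. The HMM with $a_{ij}=A_{ij}s_jg_j/(\kappa g_i)$ and $b_{jc}=D_c(j,j)/s_j$ satisfies $\log Z=\log q+T\log\kappa+O(1)$.

In general, pad with zeros and add $\gamma>0$ to all weights, obtaining $Z_\gamma\downarrow Z$. The functions $\log Z_\gamma$ and $\log Z$ are subadditive. For each of the two invariant Jordan parts of $\nu$, their rates are therefore infima over $T$. This infimum commutes with the infimum over $\gamma$, so the rates converge as $\gamma\downarrow0$. The lower bound on $Z$ keeps them finite. ∎

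**5.2 Transitions at Markers.** Fix a scale and a word of length $T$, and consider the markers of $[1,T]$. Draw sites $\xi_j$ and $\xi'_j$ from the distribution $\psi_j^2$, all independently. Write $\xi$ and $\xi'$ for the two resulting sets. The next lemma allows a hidden chain to react to these sites, at the price of a factor of four in the number of states.

**Lemma 4.** *Let $4d\le k$. Let $A_{00},A_{01},A_{10},A_{11}$ be positive $d\times d$ matrices, and let the $D_c$ be diagonal with positive diagonal entries. Then*

$$\log\ \mathbb E\Big[\mathbf 1^\top\prod_{t=1}^TA_{1_\xi(t),1_{\xi'}(t)}D_{x_t}\,\mathbf 1\Big] \tag{5.1}$$

*is null.*

*Proof. Step 1: A zero-free polynomial.* Let $A(\rho,\rho')$ be the bi-affine interpolation of the four matrices. Expand

$$G(\boldsymbol\rho,\boldsymbol\rho')=\mathbf 1^\top\prod_tA(\rho_t,\rho'_t)D_{x_t}\,\mathbf 1=\sum_{S,S'\subseteq[1,T]}G_{S,S'}\prod_{t\in S}\rho_t\prod_{t\in S'}\rho_t'.$$

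By lemma 6 of the appendix, $G$ has no zero when all variables have modulus less than some $\delta\in(0,1)$ that is independent of $x$. For a complex $T\times T$ matrix $Q$ with principal submatrices $Q_S$, define

$$\Phi(Q)=\sum_{S,S'}G_{S,S'}\det Q_S\det Q_{S'}.$$

We use the following theorem (Hinkkanen, 1997), which also follows from the contraction of Asano (1970): *if two multi-affine polynomials have no zeros in the open unit polydisk, then neither does their coefficientwise product.* For $\|Q\|<r<\delta$, apply it to $G(\delta\boldsymbol\rho,\delta\boldsymbol\rho')$ and

$$\det(1+r^{-1}Q\operatorname{diag}\boldsymbol\rho)\,\det(1+r^{-1}Q\operatorname{diag}\boldsymbol\rho').$$

Setting all variables equal to $r/\delta$ gives $\Phi(Q)\ne0$. Thus $\log\Phi$ has a holomorphic branch on $\|Q\|<\delta$ that is real at zero.

Along any direction of rank one, $\Phi$ is a polynomial of degree at most two. For $\|Q\|\le\delta/2$, its logarithmic derivative in such a direction of norm one is therefore at most $4/\delta$ in modulus. The singular value decomposition gives

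$$|\log\Phi(Q)-\log\Phi(Q')|\le\frac4\delta\|Q-Q'\|_1\qquad(\|Q\|,\|Q'\|\le\delta/2), \tag{5.2}$$

where $\|\cdot\|_1$ is the trace norm. In particular, $\log\Phi=O(T)$ on this ball.

*Step 2: Resolvents.* Fix a real value $\lambda>0$, and write $H=H_{[1,T]}$. We claim that

$$\log\Phi\big(\beta(\zeta+iH)^{-1}\big)\ \text{ is null whenever }\ |\beta|<\tfrac\delta2\operatorname{Re}\zeta. \tag{5.3}$$

This domain is convex, and the argument of $\Phi$ has norm less than $\delta/2$ on it. By analytic continuation, it suffices to treat positive $\zeta$ and $\beta$.

We use the monomer-dimer expansion (cf. Heilmann & Lieb, 1972):

$$\det(\zeta+iH+\beta\operatorname{diag}\boldsymbol\rho)=\sum_{\mathcal M}\ \prod_{\{t,t+1\}\in\mathcal M}J_t^2\prod_{t\text{ unmatched}}(\zeta+\beta\rho_t).$$

Here $\mathcal M$ runs over the matchings of the path $[1,T]$. Let $\operatorname{wt}(\mathcal M)$ be the summand at $\boldsymbol\rho=0$, and let $\boldsymbol\rho_{\mathcal M}$ equal $\beta/\zeta$ at unmatched sites and zero elsewhere. Comparing coefficients yields

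$$\det(\zeta+iH)^2\,\Phi\big(\beta(\zeta+iH)^{-1}\big)=\sum_{\mathcal M,\mathcal M'}\operatorname{wt}(\mathcal M)\operatorname{wt}(\mathcal M')\,G(\boldsymbol\rho_{\mathcal M},\boldsymbol\rho_{\mathcal M'}).$$

The right side is a path sum as in lemma 3, with $4d$ states. The state at $t$ consists of the $d$-valued index and two bits, which record whether $\{t,t+1\}$ belongs to each matching. Each bit equal to one contributes the emission weight $\lambda^{2\sigma x_t}$. The remaining matching weights and the matrices $A(\cdot,\cdot)$ depend only on consecutive states. They are nonnegative because $0<\beta/\zeta<1$. Fixing the bits at times $0$ and $T$ to be zero changes the sum by a bounded factor.

Likewise, $\det(\zeta+iH)$ is a two-state path sum. Lemma 3 applies to both and proves claim 5.3.

*Step 3: Projections.* Put

$$Q_\lambda=\Big(1+\frac{i(H-E)}{\eta\log\lambda}\Big)^{-1}.$$

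By claim 5.3, $\log\Phi(\varepsilon Q_\lambda)$ is null for $0<\varepsilon<\delta/2$ and each large $\lambda$.

For a fixed word, each eigenvalue of $(H-E)/\eta$ is either bounded or grows like a power of $\lambda$. The limits of the unit eigenvectors of the first kind span $V_{[1,T]}$. Hence $Q_\lambda\to P:=\sum_j\psi_j\psi_j^\top$.

This convergence is uniform per symbol. Deleting an edge changes $Q_\lambda$ by a matrix of rank at most two and norm at most two. Cutting the word into pieces of length $\ell$ and a remainder thus changes $Q_\lambda$ by at most $4T/\ell$ in trace norm. The same holds for $P$ in the limit. Therefore

$$\frac1T\|Q_\lambda-P\|_1\le\frac8\ell+\max_{|u|\le\ell}\|Q_\lambda(u)-P(u)\|.$$

Letting $\lambda\to\infty$ and then $\ell\to\infty$ in equation 5.2 shows that $\log\Phi(\varepsilon P)$ is null.

*Step 4: Continuation to $\varepsilon=1$.* Since $P$ has disjoint blocks of rank one, $\det P_S=\Pr(S\subseteq\xi)$. Thus

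$$\Phi(\varepsilon P)=\mathbb E\,G(\varepsilon1_\xi,\varepsilon1_{\xi'}).$$

By independence, this is the sum of the entries of a matrix product. The product has a factor $A_{00}D_{x_t}$ for each site outside the hulls, and an averaged factor $M_j(\varepsilon)$ for each hull.

In each realization, at most two transition matrices within a hull depend on $\varepsilon$. For $\varepsilon_0\in[0,1]$, the entries of $M_j(\varepsilon_0)$ are therefore within bounded factors of those of $M_j(0)$. The rows of $M_j(0)$ are within bounded factors of each other, because it begins with $A_{00}$. For complex $\varepsilon$ near $\varepsilon_0$, the relative change of each entry is $O(|\varepsilon-\varepsilon_0|)$. None of these bounds depends on the hull.

By lemma 6, $\Phi(\varepsilon P)$ has no zero in a fixed convex neighborhood of $[0,1]$. Analytic continuation gives nullity at $\varepsilon=1$, which is the assertion. ∎

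**5.3 A Queue of Registers.** Fix a scale. Let $\mathcal B$ be the set of recurrent sequences that have a hull beginning at site $0$. On $\mathcal B$, call this hull $h_0$. If $n$ is the last site of $h_3$, put $U=x_0\cdots x_{n-1}$. These objects are measurable by lemma 1(c).

**Lemma 5.** *For every word $u$, $\nu(\mathcal B\cap\{U=u\})=0$.*

*Proof.* Choose $\tau\in(0,1)$ and $y_c,z_c\in(0,\frac12)$, and define

$$\operatorname{enc}(u)=\sum_{r=0}^{|u|}y_{u_1}\cdots y_{u_r}\,z_{u_{r+1}}\cdots z_{u_{|u|}}\in(0,1].$$

As a polynomial in $(y,z)$, it is homogeneous of degree $|u|$. It determines $u$, since its term of degree $r$ in $y$ gives the letter counts of the prefix of length $r$.

A *register* has states $0,1,2$, in which it emits the letter $c$ with weights $1,y_c,z_c$. It is created in these states with weights $1,\tau,\tau$. Its transitions are $0\to0$, $1\to1$, $1\to2$, and $2\to2$, each with weight one. A register that emits $u$ during its life has total weight $1+\tau\operatorname{enc}(u)\in[1,2]$.

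We apply lemma 4 to queues of two, three, or four registers. Thus

$$d=3^2+3^3+3^4=117,\qquad4d=468.$$

At site $t$, the oldest register is deleted if $t\in\xi'$, the surviving registers make their transitions, and a new register is appended if $t\in\xi$. All registers present then emit $x_t$. A step has weight zero if it takes the length outside $\{2,3,4\}$. Simultaneous deletion and creation is allowed only at length three.

Add $\gamma>0$ to every entry of the four transition matrices, and let $Z_\gamma$ be the resulting expectation in expression 5.1. Define

$$Y_j=\sum_{s,t}\psi_j(s)^2\psi_{j+3}(t)^2\operatorname{enc}(x_s\cdots x_{t-1}),\qquad\Pi=\prod_j(1+\tau Y_j),$$

where $j$ ranges over the indices for which both markers exist. We claim that, with an absolute constant $C$,

$$\Pi\le Z_\gamma\le C(1+C\gamma)^T\,\Pi. \tag{5.4}$$

For the lower bound, start with three registers in state zero and use no added entries. The length is then three between hulls, and the register created at $\xi_j$ is deleted at $\xi'_{j+3}$. These pairs of sites are independent. Every remaining register contributes at least one.

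For the upper bound, expand according to the set $\Gamma$ of sites where an added entry is used. This contributes $\gamma^{|\Gamma|}$ and factors the path sum into $|\Gamma|+1$ stretches. Condition on the random sites in the hulls that meet $\Gamma$, and call the other hulls *intact*. The stretches are now independent.

Consider a stretch with $n$ intact hulls, and fix its initial state. It involves at most $n+6$ registers, each of total weight at most two. Each intact hull contains one creation and one deletion. The queue therefore has the same length before each of them, and this length is determined by the conditioning. There are two cases.

- If the length is three, all but a bounded number of registers run from an intact hull $h_j$ to an intact hull $h_{j+3}$. The expected weight is at most $C$ times the product of the corresponding factors $1+\tau Y_j$.
- If the length is two or four, then $\xi_j$ and $\xi_j'$ must occur in a prescribed strict order in every intact hull. This has probability at most $2^{-n}$, so the expected weight is at most $C$.

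All factors of $\Pi$ are at least one. Summing over the initial states and enlarging $C$, we find that $\Gamma$ contributes at most $\gamma^{|\Gamma|}C^{|\Gamma|+1}\Pi$. Summing over $\Gamma$ proves inequality 5.4.

Letting $\gamma\to0$, we see that $\log\Pi$ is null. By lemma 1(c), replacing the markers of $[1,T]$ by those of the infinite sequence changes $\log\Pi$ by $O(1)$. Invariance then gives

$$\int_{\mathcal B}\log(1+\tau Y_0)\,d\nu=0.$$

Expanding in $\tau$ shows that $\int_{\mathcal B}Y_0^n\,d\nu=0$ for all $n\ge1$. Since $0<Y_0\le1$, the image of $\nu|_{\mathcal B}$ under $Y_0$ is the zero measure.

As a polynomial in $(y,z)$, $Y_0$ has only countably many possible values, because any four consecutive markers are markers of a finite word. Choose $(y,z)$ at which these polynomials take distinct values. Then, for each polynomial, the part of $\mathcal B$ on which it occurs has $\nu$-measure zero. Finally, the part of $Y_0$ of highest degree is a positive multiple of $\operatorname{enc}(U)$, so the polynomial determines $U$. ∎

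## 6 Proof of Theorem 3

**6.1 Nonperiodic Sequences.** Different sequences may need different scales. To combine them, we pass from the events of lemma 5 to cylinders, which are nested.

Say that a word $x_a\cdots x_b$ *certifies* at a scale if some quasimode on $\mathbb Z$ supported in $[a+1,b]$ has a nonzero limit. This property depends only on the word and the scale. Call a word *special* if, at some scale, it certifies but ceases to do so when its first letter is removed.

We first show that

$$\nu[w]=0\quad\text{for every special word }w. \tag{6.1}$$

Fix the scale and a certifying quasimode $\varphi$. Let $w$ occur at $[a,b]$ in a recurrent sequence. The first site of the support of $\lim\varphi$ is the first site of a hull, which we call $h_1$. Its offset from $a$ is fixed.

The hull $h_0$ ends at or before $a$. Otherwise, lemma 1(b) would let us cut $\varphi$ at the last site of $h_0$ with a quasimode supported to the left of $h_1$. The right part would be supported in $[a+2,b]$ and have a nonzero limit, which is excluded. Similarly, $h_3$ begins after $b+1$. Otherwise, lemma 1(b) would give a quasimode in $[a+2,b]$ with limit $\psi_2$. Thus the occurrence of $w$ lies inside the word $U$ belonging to $h_0,\dots,h_3$.

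Furthermore, $U$ determines the position of $h_1$ within it. Indeed, let $x,x'\in\mathcal B$ have the same $U$. By lemma 1(b), the markers $\psi_1,\psi_2$ of $x$ are limits of quasimodes of $x'$ supported in $[1,|U|-1]$. They are therefore combinations of the two markers of $x'$ that are supported there. Since their hulls are disjoint and ordered, they equal these two markers up to sign.

Consequently, $U$ determines whether $w$ occurs at the fixed offset from $h_1$. Up to a $|\nu|$-null set, the cylinder of $w$ is a countable disjoint union of shifts of events $\mathcal B\cap\{U=u\}$. Lemma 5 gives equation 6.1.

Now let $x$ be recurrent and not periodic. For each $r$, lemma 2 provides a scale at which $x$ has markers but $x_{-r}\cdots x_0$ does not certify. By recurrence, a longer word $x_{-r'}\cdots x_0$ certifies at that scale, and the shortest such word is special. Hence infinitely many of the words $x_{-r}\cdots x_0$ are special.

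Let $\mathcal N_r$ be the set of sequences for which no word $x_{-r'}\cdots x_0$ with $r'\ge r$ is special. If $\mathcal C$ is a cylinder on coordinates in $[-r,0]$, stopping at the first such special word writes $\mathcal C\setminus\mathcal N_r$ as a disjoint union of special cylinders. Hence $\nu(\mathcal C)=\nu(\mathcal C\cap\mathcal N_r)$. Letting $r\to\infty$, we see that $\nu$ agrees with its restriction to $\mathcal N=\bigcup_r\mathcal N_r$ on all events determined by the past $(x_t)_{t\le0}$.

Almost every point of $\mathcal N$ is periodic. Also, a recurrent sequence is periodic exactly when its past is. Therefore $\nu(\mathcal C\cap\{x\text{ is not periodic}\})=0$ for every cylinder in the past, and by invariance for every cylinder. Thus $\nu$ is carried by the periodic sequences.

**6.2 Periodic Sequences.** We can now write $\nu=\sum_ic_i\mu_i$, where $\sum_i|c_i|<\infty$ and the $\mu_i$ are the uniform measures on distinct periodic orbits. For six-state weights as in lemma 3, let $L_i$ be the logarithm of the spectral radius of the product over one period, divided by the period. For positive weights, $L_i$ is analytic and equals $\mu_i\langle\log Z\rangle$.

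These functions are pairwise distinct. To see this, we use the theorem of Pebody (2004; see also Grünbaum & Moore, 1995): *a subset of a finite cyclic group is determined up to translation by knowing, for every set of at most six elements, how many translations carry that set into the subset.*

Suppose that $L_i\equiv L_{i'}$. By continuity, the equality extends to nonnegative weights. Encode a periodic sequence by the set $S=\{n_t\}\subset\mathbb Z$ with $n_{t+1}-n_t=x_t$. One-state weights determine the mean letter, and hence the density of $S$.

Next use the states $0,\dots,5$, taken modulo six. Put $A_{00}=1$, $A_{01}=\varepsilon$, and $A_{jj}=A_{j,j+1}=1$ for $1\le j\le5$, with all other entries zero. State zero emits with weight one, and state $j\geq1$ emits $c$ with weight $z_j^c$, where $0<z_j<1$. At $\varepsilon=0$, the leading eigenvalue of the period product is one, and it is simple. By first-order perturbation, the derivative of $L_i$ there is the weight of a single excursion from state zero,

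$$\sum_{t_0<t_1<\dots<t_5}\ \prod_{j=1}^5z_j^{\,n_{t_j}-n_{t_{j-1}}},$$

summed over $t_1,\dots,t_5$ and averaged over $t_0$ in a period. Its coefficients, together with the density, give the frequency of every six-point pattern in $S$. Reduce the sets of the two orbits modulo a common period. Patterns with fewer points are obtained by repeating residues. Pebody's theorem shows that the two sets are translates, so $i=i'$.

There are only countably many pairs $i\ne i'$. We may therefore fix positive six-state weights at which all the numbers $L_i$ differ. Add an isolated seventh state with weight $e^s$ per symbol. Lemma 3 and dominated convergence give

$$\sum_ic_i\max(L_i,s)=0\quad\text{for all }s\in\mathbb R.$$

The second distributional derivative in $s$ is $\sum_ic_i\delta_{L_i}$. Hence every $c_i$ vanishes, and $\nu=0$. ∎

## 7 Conclusion

We have shown that an HMM with 468 states and positive parameters puts no limit on the length of the words whose frequencies its derivatives can approximate. For quasi-Bernoulli sources, the discriminative stage can thus recover the Bayes error exponent to any accuracy from an incorrect model. This can be done with higher derivatives at the fitted parameter, or with ordinary TOP features at sufficiently many random parameters.

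Like the performance measure of Tsuda et al. (2002), these results concern the best linear classifier. They do not bound the order, the size of the weights, or the amount of training data. The first-order statement in theorem 2(b) allows an exceptional set of parameters, which could contain a particular fit. Quantitative bounds and the least sufficient number of states remain to be determined.

## Appendix: Complex Perturbations of Positive Products

The following lemma is a standard form of cone contraction (cf. Ruelle, 1979; Rugh, 2010). We include a proof because uniformity is essential above.

**Lemma 6.** *For every $\kappa\ge1$, there is a $\delta>0$ with the following property. Let $M_1,\dots,M_n$ be positive matrices of compatible sizes, each satisfying $M(i,j)M(i',j')\le\kappa M(i,j')M(i',j)$. If complex matrices $M_t'$ satisfy $|M'_t(i,j)/M_t(i,j)-1|\le\delta$, then $\mathbf 1^\top M_1'\cdots M_n'\mathbf 1\ne0$.*

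*Proof.* Put $c=1/(16\kappa)$, and choose $0<\alpha<\frac12$ with $2(1-c)\tan(\alpha/2)<\alpha$. We show by induction that the entries of $g=\mathbf 1^\top M_1'\cdots M_t'$ are nonzero and have arguments in an arc of length $\alpha$.

Rotate $g$ so that the arc is centered at zero. Let $M'$ be the next factor and $g'=gM'$. For small $\delta$, the number $\operatorname{Re}(g_iM'(i,j))$ is within a factor of two of $|g_i|M(i,j)$. Hence $g'_j\neq0$, and the probability vectors $\pi_i^j=\operatorname{Re}(g_iM'(i,j))/\operatorname{Re}g_j'$ satisfy $\pi^j\ge c\,\pi^{j'}$. Moreover,

$$\tan\arg g_j'=\sum_i\pi_i^j\tan\arg g_i+O(\delta).$$

Two such tangents differ by at most $2(1-c)\tan(\alpha/2)+O(\delta)$, which is at most $\alpha$ for small $\delta$. The arguments differ by no more than their tangents. This completes the induction, and entries in such an arc cannot sum to zero. ∎

We use analytic continuation in the following form. Let $F_z(x)$ be holomorphic in $z$ on a connected open set $\Omega\subset\mathbb C^n$, and suppose that $|F_z(x)|\le CT$ locally uniformly. If $F_z$ is null on a nonempty open subset of $\Omega\cap\mathbb R^n$, then it is null throughout $\Omega$. Indeed, the functions $T^{-1}\int F_z\,d\nu$ form a normal family, and every subsequential limit vanishes by the identity theorem.

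For $F_z=\log Z_z$, the required bound follows from the Borel-Carathéodory inequality whenever $Z_z$ has no zeros on a convex domain, $|Z_z|\le C^T$ locally uniformly, and $F_z=O(T)$ at one point. By lemma 6, this applies to $q(x\mid\cdot)$ near every point of $\Theta_k$.
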